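\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Sym}{\mathrm{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Complexity of Multipartite Quantum Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cole, Eckstein, Friedland and \.Zyczkowski showed that bipartite quantum optimal transport is computable in polynomial time. They also introduced a $d$-partite cost $\T$: the least weight outside the symmetric subspace of a state with given $n\times n$ marginals $\rho_1,\ldots,\rho_d$. We prove that, when both $d$ and $n$ may grow, approximating $\T$ is QMA-complete at inverse polynomial additive precision and PSPACE-complete at inverse exponential precision. This holds although the cost matrix is fixed and the marginals do not overlap. For marginals that are tightly clustered around a positive definite mean we locate the transition from classical to quantum complexity: relative error $\eps$ is attainable in polynomial time for fixed $\eps$, is NP-complete for $\eps=d^{-\gamma}$ with $0<\gamma<1$, and is QMA-hard for $\gamma>1$. For arbitrary marginals we bound $\T$ from below, within a factor $21$, by a semidefinite program of polynomial size. We also compute $\T$ within $\eps$ in time polynomial in the input size, $\log(1/\eps)$ and $D=\binom{n+d-1}{d}$. Under the exponential time hypothesis the dependence on $D$ cannot be reduced to $D^{o(1)}$.
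\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\subsection{Quantum optimal transport with many marginals}
In multimarginal optimal transport one minimizes an expected cost over all joint distributions with $d$ prescribed marginals. In the quantum version the marginals $\br=(\rho_1,\ldots,\rho_d)$ belong to the set $\Omega_n$ of $n\times n$ density matrices. A coupling is a density matrix on $\otimes^d\C^n$ whose $j$-th one-site marginal is $\rho_j$, and $\Gamma^Q(\br)$ denotes the set of couplings. Let $P$ be the orthogonal projection on the symmetric, or bosonic, subspace $\Sym^d\C^n$, and let $C^B=\I-P$. Cole, Eckstein, Friedland and \.Zyczkowski \cite[Section 7]{CEFZ} introduced the cost
\begin{equation}\label{defT}
\T(\br)=\min_{R\in\Gamma^Q(\br)}\tr C^BR .
\end{equation}

For $d=2$ this cost can be computed within $\eps$ in time polynomial in the size of the data and $\log(1/\eps)$ \cite[Theorem 3.1]{CEFZ}. It is also within a factor $2$ of an explicit function of the fidelity \cite[Corollary 2.7]{CEFZ}. For general $d$ it is shown in \cite{CEFZ} that $\T$ vanishes exactly when all marginals coincide, and that the product coupling bounds $\T$ from above by an expression in permanents. Later work on the bipartite cost disproved its monotonicity \cite{MH22} and the triangle inequality for its square root \cite{Mil26,GJY26}. We ask how far the two positive results extend to $d$ parties. The input has $dn^2$ entries, whereas the matrices in \eqref{defT} have order $n^d$.

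If $\rho_j=x_jx_j^\dagger$ are pure, then $\T=1-\mathrm{per}[\langle x_i,x_j\rangle]/d!$. Exact evaluation is therefore \#P-hard \cite{GS18}. But in this case $1-\T$ is the mean of $\prod_j\langle x_j,x_{\pi(j)}\rangle$ over a random permutation $\pi$, and $O(\eps^{-2})$ samples give it within $\eps$. So permanents do not obstruct approximation at inverse polynomial precision.

The closest lower bounds that we know are of two kinds. First, the consistency problem for overlapping marginals is QMA-complete \cite{Liu06,BG22}, and so is its version for two-body marginals of bosons \cite{WMN10}. Second, classical multimarginal transport is NP-hard for several families of costs that encode the instance \cite{AB21}. Neither mechanism is directly available in \eqref{defT}. One-site marginals are always consistent, and $C^B$ depends only on $d$ and $n$.

We consider two promise problems, with rational data. The \emph{additive problem} is to decide whether $\T(\br)\le a$ or $\T(\br)\ge a+\eps$, where $1/\eps$ is an integer. Our main result is that
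\begin{center}
\emph{the additive problem is QMA-complete if $1/\eps$ is given in unary,\\ and PSPACE-complete if $1/\eps$ is given in binary.}
\end{center}
All reductions in this paper are deterministic polynomial-time many-one reductions.

The hard instances lie near the zero set of $\T$, where more can be said. Put
\begin{equation}\label{defkappa}
\sigma=\frac1d\sum_j\rho_j,\quad \delta_j=\rho_j-\sigma,\quad \lambda=\lambda_{\min}(\sigma),\quad
\kappa=\frac1\lambda\Big(d\sum_j\tr\delta_j^2\Big)^{1/2}.
\end{equation}
We call $\br$ \emph{clustered} if $\lambda>0$ and $\kappa\le1/d$. The \emph{clustered problem} with relative error $\eps$ is to decide, for a clustered $\br$ and $a>0$, whether $\T(\br)\le a$ or $\T(\br)\ge(1+\eps)a$. We prove the following classification.
\begin{center}
\begin{tabular}{l|l}
relative error & clustered problem\\ \hline
fixed $\eps>0$ & in P\\
$d^{-\gamma}$, fixed $0<\gamma<1$ & NP-complete\\
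$d^{-\gamma}$, fixed $\gamma>1$ & QMA-hard
\end{tabular}
\end{center}
Thus the exponent $1$ in the last line is optimal for clustered marginals, unless $\mathrm{QMA}=\mathrm{NP}$.

The source of the hardness is as follows. A cheap coupling is a small perturbation of a bosonic state. The price of a given perturbation of the one-site marginals depends on the \emph{two-body} correlations of that state. By choosing the directions $\delta_j$ we make this price approximate the energy of a prescribed two-local Hamiltonian.

\subsection{An outline of the results}
Section \ref{sec:prel} contains two tools: a way to repair a coupling with slightly wrong marginals, and a description of the first order perturbations of a bosonic state.

In Section \ref{sec:lower} we extend the fidelity estimate to $d$ parties. Theorem \ref{thm:lower} gives an efficiently computable $\Lambda$ with $\Lambda\le\T\le21\Lambda$ for all $d$, $n$ and all marginals.

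Section \ref{sec:local} treats the cost near its zero set. Theorem \ref{thm:local} gives the second order term, with an explicit error. It also shows that restricting this term to separable bosonic states changes it by at most the factor $d/(d-1)$.

The upper complexity bounds are proved in Section \ref{sec:alg}. Theorem \ref{thm:alg} shows in particular that polynomial-time computability persists whenever $d$ or $n$ is bounded, for example for any number of qubits. The matching lower bounds form Theorem \ref{thm:hard} in Section \ref{sec:hard}.

We do not know whether the first two lines of the table remain valid without the clustering assumption. We have not tried to optimize the constant $21$.

\section{Preliminary results}\label{sec:prel}
This section has three parts. We fix the notation, show how to complete and correct couplings, and introduce the quadratic forms that govern small values of $\T$.

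\subsection{Notation}
Throughout, $d,n\ge2$. Inner products are linear in the second argument, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms. For a Hermitian $h$ and a unit vector $\phi$ we write $\langle h\rangle_\phi=\langle\phi,h\phi\rangle$. On a tensor power, $h^{(j)}$ is $h$ acting on the $j$-th factor, and $\hat h=\sum_jh^{(j)}$. The Pauli matrices are $X,Y,Z$.

We use \eqref{defT} also for positive semidefinite $\rho_j$ with any common trace. Since couplings can be added, $\T(\br+\br')\le\T(\br)+\T(\br')$.

We need the ellipsoid method in the following form \cite[Sections 4.2 and 4.3]{GLS}. Let a compact convex set $\cK$ lie in the ball of radius $r_1$ about the origin and contain a ball of radius $r_0$. The minimum of a rational linear function on $\cK$ can be found within $\eps$, in time polynomial in the data and $\log(r_1/(r_0\eps))$, in each of two cases:
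\begin{itemize}
\item $\cK$ is given by rational linear matrix inequalities, after elimination of any linear equations;
\item the center of the inner ball is known, and $\cK$ has a weak membership oracle. Given a point and $\zeta>0$, such an oracle correctly asserts either that the point is within $\zeta$ of $\cK$, or that it is within $\zeta$ of the complement.
\end{itemize}

\subsection{Completion and correction of couplings}
Part (b) below is a filtering argument of the type used by Datta and Renner \cite{DR09}, with the matrix geometric mean as in \cite{RLD25}.

\begin{lemma}\label{lem:repair}
\begin{enumerate}[(a)]
\item Let $\rho_j\ge0$ have common trace $c$. If $R\ge0$ has marginals $R_j\le\rho_j$, then $\T(\br)\le c-\tr PR$.
\item For $\rho,V\ge0$ there is $0\le G\le\I$ with $G(\rho+V)G=\rho$. In particular $\tr(\rho+V)(\I-G^2)=\tr V$.
\item If $\br\in\Omega_n^d$ and $R$ is a density matrix with marginals $R_j$, then
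\[
\T(\br)\le\tr C^BR+2\Big(\sum_j\|R_j-\rho_j\|_1\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\tr R=c$, then $R$ is a coupling. Otherwise we obtain one by adding $(c-\tr R)^{1-d}\bigotimes_j(\rho_j-R_j)$.

(b) Let $B=\rho+V$. Put $G=B^{-1/2}(B^{1/2}\rho B^{1/2})^{1/2}B^{-1/2}$ on the range of $B$, and $G=0$ on its kernel. Then $GBG=\rho$. Since $B^{1/2}\rho B^{1/2}\le B^2$ and the square root is operator monotone, $G\le\I$.

(c) Let $\Delta=\sum_j\|R_j-\rho_j\|_1$. Choose $G_j$ by (b) for $\rho_j$ and the positive part $V_j$ of $R_j-\rho_j$, and put $G=\bigotimes_jG_j$. The $j$-th marginal of $GRG$ is at most $G_jR_jG_j\le\rho_j$. Moreover $(\I-G)^2\le\I-G^2\le\sum_j(\I-G_j^2)^{(j)}$, so $\|(\I-G)\sqrt R\|_2^2\le\Delta$. The numbers $\|PG\sqrt R\|_2$ and $\|P\sqrt R\|_2$ thus lie in $[0,1]$ and differ by at most $\sqrt\Delta$. Hence $\tr PGRG\ge\tr PR-2\sqrt\Delta$, and (a) applies.
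\end{proof}

By (c), replacing each $\rho_j$ by $(1-n\theta)\rho_j+\theta\I$ changes $\T$ by at most $2\sqrt{2dn\theta}$. When computing within an additive error $\eps$ we may therefore assume that
\begin{equation}\label{regular}
\rho_j\ge\theta\I,\qquad d\theta\le\eps/2,\qquad \log(1/\theta)=O(\log(dn/\eps)).
\end{equation}

\subsection{Quadratic forms associated with bosonic states}
For a positive semidefinite quadratic form $q$ on Hermitian matrices let
\[
q^*(\beta)=\sup_h\big(\tr h\beta-q(h)\big)\in[0,\infty].
\]
Then $q^*$ decreases when $q$ increases, and for $s>0$
\begin{equation}\label{conj}
(sq)^*=q^*/s,\qquad (q_1+q_2)^*(\beta_1+\beta_2)\le q_1^*(\beta_1)+q_2^*(\beta_2).
\end{equation}
We use repeatedly the following consequence of the Riesz theorem. Let $J$ be a real linear map from a finite-dimensional space to a Hilbert space, and let $\ell$ be a real linear functional with $E=\sup_h(\ell(h)-\|Jh\|^2)<\infty$. Then $\ell$ vanishes on $\ker J$, and there is $\xi$ in the range of $J$ such that
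\begin{equation}\label{riesz}
\ell(h)=2\re\langle\xi,Jh\rangle\ \text{ for all }h,\qquad\|\xi\|^2=E.
\end{equation}

For $\tau\ge0$ let $\cF_\tau$ be the conjugate $q^*$ of $q(h)=\tr\tau h^2$. It is one quarter of the quantum Fisher information. For $\tau>0$ clearly
\begin{equation}\label{fisher}
\cF_\tau(\beta)\le\frac{\|\beta\|_2^2}{4\lambda_{\min}(\tau)}.
\end{equation}
For $k\ge2$ let $\cB_k(\tau)$ be the set of $\omega\ge0$ supported on $\Sym^k\C^n$ with one-site marginal $\tau$. For such $\omega$ define
\begin{equation}\label{defq}
q_\omega(h)=\tfrac12\tr\omega\big(h^{(1)}-h^{(2)}\big)^2=\frac k{k-1}\Big(\tr\tau h^2-\frac1{k^2}\tr\omega\hat h^2\Big).
\end{equation}
Let $\cB_\infty(\tau)$ be the set of positive measures $\mu$ on unit vectors with $\int\phi\phi^\dagger d\mu=\tau$, and put
\[
q_\mu(h)=\int\|(h-\langle h\rangle_\phi)\phi\|^2d\mu=\tr\tau h^2-\int\langle h\rangle_\phi^2\,d\mu .
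\]
The operator $\int(\phi\phi^\dagger)^{\otimes k}d\mu$ lies in $\cB_k(\tau)$ and has the same form $q_\mu$. The forms $q_\omega$ and $q_\mu$ do not change when a scalar is added to $h$.

\begin{lemma}\label{lem:phase}
For each $\tau\ge0$ there is $\mu_\tau\in\cB_\infty(\tau)$ with $q_{\mu_\tau}(h)\ge\frac12\min_{c\in\mathbb R}\tr\tau(h-c\I)^2$. Consequently $q_{\mu_\tau}^*(\beta)\le2\cF_\tau(\beta)$ whenever $\tr\beta=0$.
\end{lemma}
\begin{proof}
We may assume that $\tau=\mathrm{diag}(p_1,\ldots,p_n)$ has trace one and that $\tr\tau h=0$. Let $\mu_\tau$ be the law of $\sum_i\sqrt{p_i}e^{\bi\theta_i}|i\rangle$ with independent uniform phases. Since $p_ip_l\le(p_i+p_l)/4$ for $i\ne l$,
\[
\int\langle h\rangle_\phi^2\,d\mu_\tau=\sum_{i\ne l}p_ip_l|h_{il}|^2\le\tfrac12\tr\tau h^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cross}
Let $\psi$ be an operator on $\otimes^d\C^n$ with $P\psi=\psi$, and let $\omega=\psi\psi^\dagger$.
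\begin{enumerate}[(a)]
\item If $P\xi=0$, then the marginals $\beta_j$ of $\xi\psi^\dagger+\psi\xi^\dagger$ are traceless, $\sum_j\beta_j=0$, and $\sum_jq_\omega^*(\beta_j)\le\|\xi\|_2^2$.
\item Any Hermitian $\beta_1,\ldots,\beta_d$ with $\sum_j\beta_j=0$ and $E=\sum_jq_\omega^*(\beta_j)<\infty$ arise in this way from some $\xi$ with $\|\xi\|_2^2\le E$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a tuple $\mathbf h=(h_1,\ldots,h_d)$ of Hermitian matrices put $g_j=h_j-\frac1d\sum_ih_i$. Since $Ph^{(j)}P=\frac1d\hat hP$ for every $h$,
\[
J\mathbf h:=C^B\sum_jh_j^{(j)}\psi=\sum_jg_j^{(j)}\psi .
\]
As $\sum_jg_j=0$, we have $\sum_{i\ne j}g_i\otimes g_j=-\sum_jg_j\otimes g_j$. The symmetry of $\omega$ now gives
\begin{equation}\label{normJ}
\|J\mathbf h\|_2^2=\sum_jq_\omega(g_j)\le\sum_jq_\omega(h_j).
\end{equation}

(a) We have $\sum_j\tr h_j\beta_j=2\re\langle\xi,J\mathbf h\rangle$. The right side vanishes if the $h_j$ are all scalar or all equal, which gives the first two claims. It is at most $\|\xi\|_2^2+\sum_jq_\omega(h_j)$, which gives the third.

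(b) By \eqref{normJ}, $\sum_j\tr h_j\beta_j=\sum_j\tr g_j\beta_j\le E+\|J\mathbf h\|_2^2$. Apply \eqref{riesz}.
\end{proof}

For later use, let $R$ be an optimal coupling of $\br$, and take $\psi=P\sqrt R$, $\xi=C^B\sqrt R$, $\omega=\psi\psi^\dagger$. Let $\tau$ be the marginal of $\omega$, and let $\alpha_j\ge0$ be the marginals of $\xi\xi^\dagger$. With $\beta_j$ as in Lemma \ref{lem:cross}(a),
\begin{equation}\label{split}
\rho_j=\tau+\beta_j+\alpha_j,\qquad\tr\alpha_j=\T(\br),\qquad\sum_jq_\omega^*(\beta_j)\le\T(\br).
\end{equation}

\section{A lower bound on $\T$ that is tight up to a constant}\label{sec:lower}
For $\br\in\Omega_n^d$ define
\begin{equation}\label{defLambda}
\Lambda(\br)=\inf\ \max\Big\{1-\tr\tau,\ \frac{d-1}d\sum_j\cF_\tau(\beta_j)\Big\},
\end{equation}
where the infimum is over $\tau\ge0$ and traceless Hermitian $\beta_j$ with $\tau+\beta_j\le\rho_j$. Only one-site matrices occur here. We prove:

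\begin{theorem}\label{thm:lower}
For all $d,n\ge2$ and $\br\in\Omega_n^d$,
\[
\Lambda(\br)\le\T(\br)\le\Big(1+\frac{10d}{d-1}\Big)\Lambda(\br)\le21\,\Lambda(\br).
\]
The number $\Lambda(\br)$ is the value of a semidefinite program with $O(dn^2)$ variables and $O(d)$ blocks of order at most $2n$. A number in $[\T(\br),\,21\T(\br)+\eps]$ can be found in time polynomial in the input size and $\log(1/\eps)$.
\end{theorem}

\subsection{Construction of a coupling}
\begin{proposition}\label{prop:upper}
Let $\rho_j\ge0$ have common trace $c$. Suppose that $\rho_j\ge\tau+\beta_j$, where $\tau\ge0$ and $\beta_j$ is traceless Hermitian. Then
\[
\T(\br)\le c-\tr\tau+10\sum_j\cF_\tau(\beta_j).
\]
\end{proposition}
\begin{proof}
Assume that the sum is finite. Let $\mu=\mu_\tau$ and $b_j=q_\mu^*(\beta_j)\le2\cF_\tau(\beta_j)$. Apply \eqref{riesz} to the map sending $h$ to the function $(h-\langle h\rangle_\phi)\phi$ in $L^2(\mu;\C^n)$. We obtain vectors $v_j=v_j(\phi)\perp\phi$ with
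\[
\int(v_j\phi^\dagger+\phi v_j^\dagger)\,d\mu=\beta_j,\qquad\int\|v_j\|^2d\mu=b_j.
\]
Put $V_j=\int v_jv_j^\dagger d\mu$ and $x_j=(\phi+v_j)/\|\phi+v_j\|$. Since $\|\phi+v_j\|\ge1$,
\[
\int x_jx_j^\dagger\,d\mu\le\tau+\beta_j+V_j\le\rho_j+V_j.
\]
Choose $G_j$ by Lemma \ref{lem:repair}(b) for $\rho_j,V_j$, and let $R=\int\bigotimes_jG_jx_jx_j^\dagger G_j\,d\mu$. The $j$-th marginal of $R$ is at most $\rho_j$. Since $P\ge(\phi\phi^\dagger)^{\otimes d}$,
\[
\tr PR\ge\int\prod_j|\langle\phi,G_jx_j\rangle|^2d\mu\ge\tr\tau-\sum_j\int\big(1-|\langle\phi,G_jx_j\rangle|^2\big)d\mu .
\]
Let $\ell_j=1-\|G_jx_j\|^2$. Then $\int\ell_j\,d\mu\le\tr V_j=b_j$ and $\|x_j-G_jx_j\|^2\le\ell_j$. Hence the component of $G_jx_j$ orthogonal to $\phi$ has norm at most $\|v_j\|+\sqrt{\ell_j}$, and
\[
1-|\langle\phi,G_jx_j\rangle|^2\le\ell_j+\big(\|v_j\|+\sqrt{\ell_j}\big)^2\le3\ell_j+2\|v_j\|^2.
\]
Thus $\tr PR\ge\tr\tau-5\sum_jb_j$. Now use Lemma \ref{lem:repair}(a).
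\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
In \eqref{split} we have $1-\tr\tau=\T(\br)$, and $q_\omega^*\ge\frac{d-1}d\cF_\tau$ by \eqref{defq}. This gives $\Lambda\le\T$. The upper bound follows from Proposition \ref{prop:upper}.

By \eqref{riesz} with $Jh=h\sqrt\tau$, the number $\cF_\tau(\beta)$ is the least value of $\|\xi\|_2^2$ subject to $\xi\sqrt\tau+\sqrt\tau\xi^\dagger=\beta$. Substituting $A=\xi\sqrt\tau$, we get
\[
\cF_\tau(\beta)=\min\Big\{\tr W:\ \begin{bmatrix}\tau&A^\dagger\\A&W\end{bmatrix}\ge0,\ A+A^\dagger=\beta\Big\}.
\]
So $\Lambda$ is the minimum of a variable $t$, which bounds both entries of the maximum in \eqref{defLambda}, under linear matrix inequalities in $t,\tau,A_j,W_j$. The extra constraint $t\le2$ makes the feasible set bounded. Under \eqref{regular}, the point $t=3/2$, $\tau=\theta\I/2$, $A_j=0$, $W_j=\I/(dn)$ is strictly feasible with margin at least $\min(\theta/2,1/(dn))$. Hence the ellipsoid method applies.\qed

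\section{The transport cost near its zero set}\label{sec:local}
We use the notation \eqref{defkappa} and assume $\lambda>0$. For $2\le k\le\infty$ let
\[
E_k=\min_{\omega\in\cB_k(\sigma)}\sum_{j=1}^dq_\omega^*(\delta_j).
\]
The minimum exists by compactness and lower semicontinuity. The following theorem underlies both the algorithms and the reductions.

\begin{theorem}\label{thm:local}
\begin{enumerate}[(a)]
\item If $\kappa\le1/2$, then $(1-\kappa)E_d\le\T(\br)\le(1+9\kappa)E_d$.
\item For $2\le k\le l<\infty$ we have $E_k\le E_l\le E_\infty\le\frac k{k-1}E_k$.
\end{enumerate}
\end{theorem}

\subsection{A mean-field inequality for sums of squares}
We test an eigenvector against its closest tensor power. This is the argmax technique used for de Finetti theorems by Jeronimo, Wu and Xu \cite{JWX26}; see also \cite{GJL26}. For sums of squares it loses nothing.

\begin{lemma}\label{lem:argmax}
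For Hermitian $g,h_1,\ldots,h_r$, the following inequality holds on $\Sym^k\C^n$:
\[
\frac1k\hat g+\frac1{k^2}\sum_l\hat h_l^2\ \ge\ \min_{\|\phi\|=1}\Big(\langle g\rangle_\phi+\sum_l\langle h_l\rangle_\phi^2\Big).
\]
\end{lemma}
\begin{proof}
Let $\Psi\in\Sym^k\C^n$ be an eigenvector of the left side, with eigenvalue $e$. Choose a unit vector $\phi$ maximizing $|\langle\Psi,\phi^{\otimes k}\rangle|$. Tensor powers span $\Sym^k\C^n$, so we may rescale $\Psi$ to have $\langle\Psi,\phi^{\otimes k}\rangle=1$. For Hermitian $h$ consider the entire function $f(z)=\langle\Psi,e^{z\hat h/k}\phi^{\otimes k}\rangle$. By the choice of $\phi$,
\[
|f(z)|\le\|e^{zh/k}\phi\|^k=1+\langle h\rangle_\phi\re z+O(|z|^2).
\]
Since $f(0)=1$, this forces $f'(0)=\langle h\rangle_\phi$. For real $y$ it gives
\[
1\ge|f(\bi y)|^2=1+y^2\big(\langle h\rangle_\phi^2-\re f''(0)\big)+O(|y|^3),
\]
so $\re f''(0)\ge\langle h\rangle_\phi^2$. Therefore
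\[
e=\re\Big\langle\Psi,\Big(\frac1k\hat g+\frac1{k^2}\sum_l\hat h_l^2\Big)\phi^{\otimes k}\Big\rangle\ge\langle g\rangle_\phi+\sum_l\langle h_l\rangle_\phi^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}
(a) We may assume $\kappa>0$. Write $t=\T(\br)$ and $E=E_d$. By Lemma \ref{lem:phase} and \eqref{fisher},
\begin{equation}\label{apriori}
E\le\frac1{2\lambda}\sum_j\|\delta_j\|_2^2=\frac{\lambda\kappa^2}{2d}.
\end{equation}

For the lower bound we may assume $t\le E$. Use \eqref{split}, and let $\bar\alpha$ be the mean of the $\alpha_j$. Then
\[
\sigma=\tau+\bar\alpha,\qquad\delta_j=\beta_j+(\alpha_j-\bar\alpha),\qquad\sum_j\|\alpha_j-\bar\alpha\|_2^2\le\sum_j\|\alpha_j\|_2^2\le dt^2.
\]
Adding to $\omega$ any element of $\cB_d(\bar\alpha)$ gives $\omega_1\in\cB_d(\sigma)$ with $q_{\omega_1}\ge q_\omega$. Let $\omega_2\in\cB_d(\sigma)$ be the state defined by $\mu_\sigma$. Test $E$ on $(1-s)\omega_1+s\omega_2$. By \eqref{conj}, \eqref{fisher} and \eqref{apriori},
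\[
E\le\frac t{1-s}+\frac{dt^2}{2\lambda s}\le t\Big(\frac1{1-s}+\frac{\kappa^2}{4s}\Big).
\]
For $s=\kappa/(2+\kappa)$ the right side is $t(1+\kappa/2)^2$. Hence $t\ge(1-\kappa)E$.

For the upper bound let $\omega$ attain $E$, and put $\psi=\sqrt{(1-\kappa)\omega}$ and $E'=E/(1-\kappa)$. By \eqref{apriori}, $E'\le\lambda\kappa^2/d\le\kappa\lambda/4$. Apply Lemma \ref{lem:cross}(b) to $\psi$ and the $\delta_j$. We get $\xi$ such that $(\psi+\xi)(\psi+\xi)^\dagger$ has cost $\|\xi\|_2^2\le E'$ and marginals
\[
(1-\kappa)\sigma+\delta_j+\alpha_j=\rho_j-\rho_j',\qquad\rho_j':=\kappa\sigma-\alpha_j.
\]
Here $\alpha_j$ now denote the marginals of this $\xi\xi^\dagger$. They have a common trace at most $E'$, so $\rho_j'\ge\frac34\kappa\lambda\I$. Apply Proposition \ref{prop:upper} to $\br'$, with $\tau=\kappa\sigma-\bar\alpha$ and $\beta_j=\bar\alpha-\alpha_j$. By \eqref{fisher},
\[
\T(\br')\le\frac{10\,dE'^2}{3\kappa\lambda}\le\frac{10}3\kappa E'.
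\]
Subadditivity yields $t\le(1+\frac{10}3\kappa)E/(1-\kappa)\le(1+9\kappa)E$.

(b) Partial traces map $\cB_l(\sigma)$ into $\cB_k(\sigma)$ and preserve the form. Each $\mu\in\cB_\infty(\sigma)$ gives an element of $\cB_l(\sigma)$ with the same form. This proves the first two inequalities.

For the last one let $\omega\in\cB_k(\sigma)$. Fix a basis $(b_i)$ of the Hermitian matrices and put $x(\phi)=(\langle b_i\rangle_\phi)_i$. Let $\mathcal C$ be the sum of the convex hull of the pairs $(x(\phi),x(\phi)x(\phi)^\top)$ and the cone of pairs $(0,A)$ with $A$ real positive semidefinite. It is closed and convex. A linear functional that is bounded below on $\mathcal C$ has a positive semidefinite matrix part. So on $(x(\phi),x(\phi)x(\phi)^\top)$ it equals $\langle g\rangle_\phi+\sum_l\langle h_l\rangle_\phi^2$ for some Hermitian $g,h_l$. Its value on the pair
\[
\Big((\tr\sigma b_i)_i,\ \big[k^{-2}\re\tr\omega\hat b_i\hat b_j\big]_{i,j}\Big)
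\]
is then $\tr\omega(\hat g/k+\sum_l\hat h_l^2/k^2)$. By Lemma \ref{lem:argmax} this pair cannot be separated from $\mathcal C$, so it lies in $\mathcal C$. Thus there is $\mu\in\cB_\infty(\sigma)$ with
\[
\int\langle h\rangle_\phi^2\,d\mu\le k^{-2}\tr\omega\hat h^2\quad\text{for all Hermitian }h.
\]
By \eqref{defq}, $q_\mu\ge\frac{k-1}kq_\omega$, and (b) follows.\qed

\begin{remark}
The factor in (b) is attained for even $k$. Let $\sigma=\I_2/2$ and let all $\delta_j$ be multiples of $Z$. The bosonic state with $\hat Z=0$ gives $E_k\le\frac{k-1}k\sum_j\cF_\sigma(\delta_j)$, whereas $E_\infty\ge\sum_j\cF_\sigma(\delta_j)$.
\end{remark}

\section{Algorithms and certificates}\label{sec:alg}
Here we prove the upper complexity bounds. Let $D=\binom{n+d-1}d=\dim\Sym^d\C^n$. Note that $D\le\min(n^d,(d+1)^{n-1})$.

\begin{theorem}\label{thm:alg}
\begin{enumerate}[(a)]
\item For $\br\in\Omega_n^d$, the cost $\T(\br)$ can be computed within $\eps$ in time polynomial in $D$, the input size and $\log(1/\eps)$. It can also be computed within $\eps$ in space polynomial in the input size and $\log(1/\eps)$.
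\item The additive problem with $1/\eps$ in unary is in QMA.
\item The clustered problem with a fixed relative error $\eps>0$ is in P.
\item For fixed $0<\gamma<1$, the clustered problem with relative error $d^{-\gamma}$ is in NP.
\end{enumerate}
\end{theorem}

\subsection{Proof of parts (a) and (b)}
(a) Assume \eqref{regular}. The product coupling is positive definite, so semidefinite duality gives
\[
1-\T(\br)=\min\Big\{\sum_j\tr\rho_jH_j:\ L:=\sum_jH_j^{(j)}\ge P\Big\}.
\]
A feasible tuple satisfies $\sum_j\lambda_{\min}(H_j)\ge0$. After adding scalars with sum zero, we may assume that a minimizer has all $H_j\ge0$. As the minimum is at most $1$, also $H_j\le\I/\theta$. Adding $\theta\I$ to each $H_j$ raises the objective by $d\theta$. It therefore suffices to minimize over
\[
\cK=\{(H_j):\ \theta\I\le H_j\le2\I/\theta,\ L\ge P\}.
\]
This set contains the ball of radius $1/2$ about $(\I,\ldots,\I)$. We need a weak membership oracle.

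The bounds on $H_j$ are checked exactly. When they hold, $L\ge P$ is equivalent to $\nu:=\|PL^{-1}P\|\le1$. The function $\nu$ is homogeneous of degree $-1$. Suppose that we know $\nu$ within a small $\zeta$. Then either we can assert $\nu\le1$, or $\nu\ge1-2\zeta$ and the nearby tuple $((1-3\zeta)H_j)$ is outside $\cK$. So it is enough to approximate $\nu$.

By \cite[Lemma 1.2]{SV13}, on an interval $[x_0,1]$ the function $1/x$ is approximated with relative error $\zeta$ by an explicit sum $\sum_lw_le^{-t_lx}$. The sum has $\mathrm{poly}\log(1/(x_0\zeta))$ terms, and $0<w_l,t_l\le\mathrm{poly}(1/(x_0\zeta))$. The spectrum of $L$ lies in $[d\theta,2d/\theta]$. After rescaling we therefore only have to approximate polynomially many operators
\[
Pe^{-tL}P=P\Big(\bigotimes_jM_j\Big)P,\qquad M_j=e^{-tH_j}.
\]
Let $|\alpha\rangle$, where $\alpha\in\mathbb Z_{\ge0}^n$ has sum $d$, be the orthonormal occupation basis of $\Sym^d\C^n$. Then
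\[
\prod_jx^\top M_jy=\sum_{\alpha,\beta}\binom d\alpha^{1/2}\binom d\beta^{1/2}\langle\alpha|\bigotimes_jM_j|\beta\rangle\,x^\alpha y^\beta .
\]
As in Barvinok's algorithm for permanents of low rank \cite{Bar96}, we expand the left side one factor at a time. Each partial product has at most $D^2$ monomials. Since $\|M_j\|\le1$, polynomially many bits of precision suffice. We obtain a $D\times D$ matrix approximating $PL^{-1}P$, and hence its largest eigenvalue. This proves the time bound.

For the space bound we decide $L\ge P$ exactly, from the signs of the coefficients of the characteristic polynomial of $L-P$. Each entry of this matrix is computable in polynomial time. The characteristic polynomial of a rational matrix is computable in space polylogarithmic in its encoding length \cite{Ber84}. So the oracle, and with it the whole algorithm, runs in polynomial space.

(b) We use the theorem of Aharonov and Regev \cite[Theorem 4.3]{AR03}. It places a promise problem in QMA if one can compute polynomially many quantum circuits and intervals with two properties. On a yes instance some state has every acceptance probability in its interval. On a no instance every state misses some interval by an inverse polynomial.

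Pad the marginals with zeros so that $n$ is a power of two. This does not change $\T$, since couplings are supported on the tensor product of the ranges. The Hadamard test of a uniformly random permutation of the factors accepts a state $R$ with probability $1-\frac12\tr C^BR$. We require it to be at least $1-a/2$. On each site $j$ we also measure the projections on $|i\rangle$, $|i\rangle+|l\rangle$ and $|i\rangle+\bi|l\rangle$, and require the probabilities prescribed by $\rho_j$. The intervals are enlarged slightly to allow for the implementation error. On a yes instance an optimal coupling passes. If a state meets all requirements within a sufficiently small $1/\mathrm{poly}(d,n,1/\eps)$, then $\T(\br)<a+\eps$ by Lemma \ref{lem:repair}(c).\qed

\subsection{Proof of parts (c) and (d)}
By (a), both problems are in P when $d$ is bounded. So we may assume that $d$ exceeds any given constant. Note that $\log(1/\lambda)$ is polynomial in the input size.

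(c) For $2\le k\le d$, Theorem \ref{thm:local} gives
\[
\Big(1-\frac1k\Big)E_k\le\T(\br)\le\frac{k+9}{k-1}E_k.
\]
It suffices to approximate $E_k$ for a large constant $k=k(\eps)$. Let $Q(\omega)$ be the matrix of $q_\omega$ in a rational basis $(b_i)$ of the traceless Hermitian matrices, and let $y_j=\frac12(\tr b_i\delta_j)_i$. Then $q_\omega^*(\delta_j)\le t_j$ if and only if
\[
\begin{bmatrix}Q(\omega)&y_j\\y_j^\top&t_j\end{bmatrix}\ge0.
\]
So $E_k$ is the value of a semidefinite program of size polynomial in $d$ and $n^k$. By \eqref{apriori} we may impose $t_j\le2$. For an inner ball take $t_j=1$, and let $\omega$ be the sum of $n\lambda$ times the maximally mixed state on $\Sym^k\C^n$ and any element of $\cB_k(\sigma-\lambda\I)$. The maximally mixed state has the form $\|h\|_2^2/(n+1)$ on traceless $h$. Hence $q_\omega(h)\ge\frac\lambda2\|h\|_2^2$ and $q_\omega^*(\delta_j)\le1/2$. This point is strictly feasible with an inverse polynomial margin in $n^k/\lambda$, and the ellipsoid method applies.

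(d) Theorem \ref{thm:local} gives $(1-1/d)^2E_\infty\le\T(\br)\le(1+9/d)E_\infty$. For large $d$, a yes instance therefore has $E_\infty\le(1+3/d)a$, and a no instance has $E_\infty>(1+4/d)a$.

The certificate is a list of nonzero rational vectors $y_l\in\C^n$. Let $\nu$ be the measure with mass $\|y_l\|^2$ at $y_l/\|y_l\|$. Its form
\[
q_\nu(h)=\sum_l\Big(\|hy_l\|^2-\frac{\langle y_l,hy_l\rangle^2}{\|y_l\|^2}\Big)
\]
has rational coefficients. The verifier checks by exact linear algebra that $\sum_ly_ly_l^\dagger\le\sigma$ and $\sum_jq_\nu^*(\delta_j)\le(1+4/d)a$. Such a $\nu$ can be completed to an element of $\cB_\infty(\sigma)$, which only increases its form. So no instances are rejected.

On a yes instance let $\mu$ attain $E_\infty$, let $s=1/(2d+8)$, and put $\mu'=(1-2s)\mu+s\mu_\sigma$. Its marginal is $(1-s)\sigma\le\sigma-s\lambda\I$. By Lemma \ref{lem:phase},
\[
q_{\mu'}(h)\ge(1-2s)q_\mu(h)+\tfrac12s\lambda\|h\|_2^2\quad\text{for traceless }h.
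\]
The marginal and the form depend only on $\int(\phi\phi^\dagger)^{\otimes2}d\mu'$. By Carath\'eodory's theorem we may represent $\mu'$ by at most $n^4$ vectors $y_l$ in the unit ball. Both quantities are Lipschitz in these vectors. Rounding to $O(\log(n/(s\lambda)))$ bits and discarding zero vectors thus gives $\nu$ with marginal at most $\sigma$ and $q_\nu\ge(1-2s)q_\mu$. It is accepted, because $(1+3/d)/(1-2s)=1+4/d$.\qed

\section{Lower bounds on the complexity}\label{sec:hard}
Together with Theorem \ref{thm:alg}, the next theorem gives all the completeness statements of the Introduction. The exponential time hypothesis (ETH) asserts that 3-SAT has no algorithm subexponential in the number of variables.

\begin{theorem}\label{thm:hard}
The following statements hold already for clustered tuples with mean $\I/n$.
\begin{enumerate}[(a)]
\item For each fixed $\gamma>1$, the clustered problem with relative error $d^{-\gamma}$ is QMA-hard. So is the additive problem with $1/\eps$ in unary.
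\item The additive problem with $1/\eps$ in binary is PSPACE-hard.
\item For each fixed $\gamma>0$, the clustered problem with relative error $d^{-\gamma}$ is NP-hard.
\item For diagonal marginals, the additive problem with $1/\eps$ in unary is NP-hard. Under ETH it has no deterministic algorithm whose running time is $D^{o(1)}$ times a polynomial in the input size.
\end{enumerate}
\end{theorem}

\subsection{Perturbations of the maximally mixed state}
Let $\cX$ be the space of traceless Hermitian $n\times n$ matrices, with inner product $(g,h)=\frac1n\tr gh$ and norm $|h|$. For $\omega\in\cB_d(\I/n)$ define a selfadjoint operator $K_\omega$ on $\cX$ by
\[
(h,K_\omega h)=d^{-2}\tr\omega\hat h^2 .
\]
By \eqref{defq}, $q_\omega(h)=\frac d{d-1}(h,(\I-K_\omega)h)$. In particular $0\le K_\omega\le\I$. For $g_1,\ldots,g_r\in\cX$ put
\[
\Phi(g_1,\ldots,g_r)=\min_{\omega\in\cB_d(\I/n)}\sum_l\big(g_l,(\I-K_\omega)^{-1}g_l\big).
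\]
Here $(g,A^{-1}g)$ means $\sup_h\big(2(g,h)-(h,Ah)\big)$, also when $A$ is singular.

\begin{lemma}\label{lem:transfer}
Let $g_1,\ldots,g_r\in\cX$ be rational and not all zero, and let $d\ge2r$. Let $\Phi_0>0$ and $0<\eps\le1$ be rational. In time polynomial in $d$ and the size of these data, one can construct a clustered $\br\in\Omega_n^d$ with mean $\I/n$ and a number $a>0$ such that
\[
\Phi\le\Phi_0\ \Rightarrow\ \T(\br)\le a,\qquad\Phi\ge(1+2\eps)\Phi_0\ \Rightarrow\ \T(\br)\ge(1+\eps)a.
\]
If $\Phi_0\ge\sum_l|g_l|^2$, then $1/a\le\mathrm{poly}(d,n,1/\eps)$. If the $g_l$ are diagonal, so are the $\rho_j$.
\end{lemma}
\begin{proof}
Take the $2r$ marginals $(\I\pm\eta g_l)/n$ and $d-2r$ copies of $\I/n$. Then
\[
\kappa^2=2dn\eta^2\sum_l|g_l|^2,\qquad E_d=\frac{d-1}{2d}\eta^2\Phi .
\]
Let $\kappa_0=\min(1/d,\eps/21)$, and choose $\eta$ to be an integer power of two with $\kappa_0/2\le\kappa\le\kappa_0$. The marginals are positive definite, since $\|\delta_j\|_2<1/n$. Put $a=(1+9\kappa_0)\frac{d-1}{2d}\eta^2\Phi_0$. The two implications follow from Theorem \ref{thm:local}(a) and the inequality $(1-\kappa_0)(1+2\eps)\ge(1+9\kappa_0)(1+\eps)$. If $\Phi_0\ge\sum_l|g_l|^2$, then $a\ge\kappa_0^2/(32dn)$.
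\end{proof}

For a family $h_1,\ldots,h_r\in\cX$ we write
\[
N=\sum_{l=1}^r|h_l|^2,\qquad e(\omega)=\sum_{l=1}^r(h_l,K_\omega h_l).
\]
Since $(1-x)^{-1}=1+x/(1-x)$, we have
\begin{equation}\label{linear}
N+e(\omega)\le\sum_l\big(h_l,(\I-K_\omega)^{-1}h_l\big)\le N+\frac{e(\omega)}{1-\theta}.
\end{equation}
The left inequality always holds. The right one holds if the $h_l$ lie in an invariant subspace of $K_\omega$ on which $K_\omega\le\theta<1$.

\subsection{Encoding a spin Hamiltonian}
Consider Hamiltonians on $\otimes^u\C^m$ of the form
\begin{equation}\label{sos}
H=L_0+\sum_{l=1}^pL_l^2,\qquad L_l=\sum_{i=1}^uL_{li}^{(i)},
\end{equation}
where the $L_{li}$ are rational Hermitian matrices, traceless for $l\ge1$. Twice any rational two-local Hamiltonian can be put in this form in polynomial time. Indeed, expand it in products of traceless one-site operators, and use $2AB=(A+B)^2-A^2-B^2$ for $A,B$ acting on different sites. Call a state on $\otimes^u\C^m$ \emph{balanced} if all its one-site marginals equal $\I/m$.

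We represent each spin by one boson, as in \cite{WMN10}. We also add $d-u$ idle spins, whose role is to make $K_\omega$ small. Let $d\ge2(p+u)$, $n=dm$, $\C^n=\C^d\otimes\C^m$ and $\Pi_i=|i\rangle\langle i|\otimes\I$. Put $B=\max_i\|L_{0i}\|$. Choose a positive integer $U$, polynomially bounded in the dimensions $u,m,p$ and the entries of the $L_{li}$, with $U^2\ge B(u+1)+\|H\|$. Define
\[
h_l=\sum_{i=1}^u|i\rangle\langle i|\otimes L_{li}\quad(0\le l\le p),\qquad h_{p+i}=U(\Pi_i-\I/d)\quad(1\le i\le u).
\]
Let $r=p+u$. The matrices $h_1,\ldots,h_r$ lie in the subspace $\cY\subset\cX$ of block diagonal matrices, that is, those commuting with all $\Pi_i$. For this family $N\le M/d$, where
\[
M=uU^2+\frac1m\sum_{l\ge1}\sum_i\|L_{li}\|_2^2
\]
does not depend on $d$. Finally let $c_0=\frac1m\sum_i\tr L_{0i}$.

\begin{lemma}\label{lem:encode}
\begin{enumerate}[(a)]
\item Every $\omega\in\cB_d(\I/n)$ satisfies $d^2e(\omega)\ge\lambda_{\min}(H)-c_0$.
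\item There is an affine map $\chi\mapsto\omega_\chi$ from balanced states to $\cB_d(\I/n)$ with $d^2e(\omega_\chi)=\tr\chi H-c_0$. The space $\cY$ is invariant under $K_{\omega_\chi}$. The restriction $K_\chi$ of this operator to $\cY$ satisfies $K_\chi\le u/d$, and is computable in polynomial time from the two-site marginals of $\chi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\widetilde H=\hat h_0+\sum_{l=1}^r\hat h_l^2$. Since the marginal of $\omega$ is $\I/n$, we have $\tr\omega\widetilde H=c_0+d^2e(\omega)$. The operator $\widetilde H$ preserves the summands of
\[
\Sym^d(\C^d\otimes\C^m)=\bigoplus_{\nu_1+\cdots+\nu_d=d}\ \bigotimes_{i=1}^d\Sym^{\nu_i}\C^m,
\]
and $\hat h_{p+i}=U(\nu_i-1)$ on each of them. If $\nu_1=\cdots=\nu_u=1$, then $\widetilde H$ acts as $H\otimes\I$. Otherwise $v=\sum_{i\le u}(\nu_i-1)^2\ge1$ and $\sum_{i\le u}\nu_i\le u+v$, so on that summand
\[
\widetilde H\ge U^2v-B(u+v)\ge U^2-B(u+1)\ge\|H\|.
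\]
Hence $\widetilde H\ge\lambda_{\min}(H)$.

(b) The summand with all $\nu_i=1$ is $\otimes^d\C^m$. Let $\omega_\chi$ be the state $\chi\otimes(\I/m)^{\otimes(d-u)}$ on it. It is invariant under $V^{\otimes d}$ for all $V=\sum_ie^{\bi\theta_i}\Pi_i$. So its marginal is block diagonal, and equals $\I/n$ because $\chi$ is balanced. Also $\tr\omega_\chi\widetilde H=\tr\chi H$. By the same invariance, $K_{\omega_\chi}$ commutes with conjugation by every $V$. It therefore preserves their common fixed space $\cY$.

Write $h\in\cY$ as $\sum_i|i\rangle\langle i|\otimes(c_i\I+A_i)$, with $\tr A_i=0$ and $\sum_ic_i=0$. On our summand $\hat h=\sum_iA_i^{(i)}$. Hence
\[
d^2(h,K_\chi h)=\tr\chi\Big(\sum_{i\le u}A_i^{(i)}\Big)^2+\frac1m\sum_{i>u}\tr A_i^2\le\frac um\sum_i\tr A_i^2\le ud\,|h|^2.
\]
This gives both the bound and a formula for $K_\chi$.
\end{proof}

\subsection{Proof of parts (a) and (b) of Theorem \ref{thm:hard}}
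Deciding the least eigenvalue of a two-local qubit Hamiltonian of polynomial norm, with an inverse polynomial promise gap, is QMA-hard \cite{KKR06}. For three-local Hamiltonians and an inverse exponential gap the problem is PSPACE-hard \cite{FL18}. The gadget of \cite[Section 6]{KKR06} turns a three-local Hamiltonian into a two-local one, with coefficients of order $\zeta^{-3}$, and changes the least eigenvalue by order $\zeta$. The omitted factors are polynomial in the number of qubits and the norm. Taking $\zeta$ exponentially small, we may assume two-locality in the second problem as well.

Expand the Hamiltonian in Pauli matrices and remove the constant term. This leaves $H_2+H_1$, with terms on exactly two qubits and exactly one qubit respectively. Let $\Theta$ be complex conjugation followed by $Y$ on every qubit. This antiunitary map reverses the sign of each one-qubit Pauli matrix. So $H_2+H_1$ and $H_2-H_1$ have the same spectrum, and we may pass to $H_2\otimes\I+H_1\otimes Z$. After scaling and rounding, both problems take the following form. We are given an integer $\beta$ and
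\begin{equation}\label{normal}
H=\sum_lw_lA_l^{(i_l)}B_l^{(j_l)},\qquad i_l\ne j_l,\quad A_l,B_l\in\{X,Y,Z\},
\end{equation}
on $u\ge3$ qubits, with even integers $w_l$. A yes instance has $\lambda_{\min}(H)\le\beta-1$, and a no instance has $\lambda_{\min}(H)\ge\beta$. The integers are polynomially bounded in the QMA-hard problem and are written in binary in the PSPACE-hard one. As $H$ commutes with $\Theta$, the average of a ground state and its image is a balanced ground state.

(a) Write $H$ in the form \eqref{sos}, and let $b=\beta-c_0$. The numbers $b,M,r$ are polynomially bounded and do not depend on $d$. If $b<1$, the answer is no by Lemma \ref{lem:encode}(b), since $e\ge0$. So assume $b\ge1$. Choose a polynomially bounded $d$ with
\[
d\ge\max(2r,2ub),\qquad d^{\gamma-1}\ge4(M+1).
\]
Let $\Phi=\Phi(h_1,\ldots,h_r)$ and $\Phi_0=N+(b-\frac12)/d^2$. Then $N\le\Phi_0\le(M+1)/d$. On a yes instance, \eqref{linear} and Lemma \ref{lem:encode}(b) give
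\[
\Phi\le N+\frac{b-1}{d^2(1-1/(2b))}\le\Phi_0.
\]
On a no instance, \eqref{linear} and Lemma \ref{lem:encode}(a) give
\[
\Phi\ge\Phi_0+\frac1{2d^2}\ge(1+2\eps)\Phi_0,\qquad\eps:=\frac1{4(M+1)d}\ge d^{-\gamma}.
\]
Lemma \ref{lem:transfer} completes the reduction to the clustered problem. The additive gap $\eps a$ is inverse polynomial, which proves the second claim.

(b) The error in \eqref{linear} is too large for an exponentially small gap. Instead we expand around an explicit balanced state whose energy lies exactly at the threshold. We first modify $H$ so that such a state exists.

Give site $i$ a label $z_i\in\mathbb Z/u\mathbb Z$ in addition to its qubit, so that $m=2u$. Let $[\,\cdot\,]$ denote the projection on the labels satisfying a condition. With $W=|\beta|+\sum_l|w_l|$, define the two-local Hamiltonian
\begin{align*}
H'={}&\sum_lw_l[z_{i_l}=z_{j_l}]A_l^{(i_l)}B_l^{(j_l)}-\beta[z_1=z_2]\\
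&+W\sum_{i<u}\big[z_{i+1}-z_i\notin\{0,1\}\big]+W\sum_{i<u-1}[z_{i+2}-z_i=1].
\end{align*}
It is diagonal in the labels. If a penalty in the second line applies, the energy is nonnegative. Otherwise the differences $z_{i+1}-z_i$ are all $0$ or all $1$. In the first case $H'$ acts as $H-\beta$. In the second case the labels are distinct and $H'$ acts as $0$.

Let $\chi_0$ have a uniformly random $z_1$, all differences $1$, and maximally mixed qubits. It is balanced, has energy $0$, and has explicit two-site marginals. On a no instance $H'\ge0$. On a yes instance, a uniformly random common label together with a balanced ground state of $H$ gives a balanced state $\chi_1$ of energy at most $-1$.

Apply Lemma \ref{lem:encode} to $2H'$ with $d=2r$. Then $0\le K_\chi\le1/2$ for every balanced $\chi$, and $d^2N\ge uU^2(d-1)\ge2$. Put
\[
Q_0=\I-K_{\chi_0},\qquad g_l=Q_0h_l,\qquad\Phi_1=\sum_{l=1}^r(h_l,Q_0h_l)\ge N/2 .
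\]
These data are rational and computable in polynomial time. Let $\Phi=\Phi(g_1,\ldots,g_r)$. On a no instance, every $\omega\in\cB_d(\I/n)$ satisfies
\begin{align*}
\sum_l\big(g_l,(\I-K_\omega)^{-1}g_l\big)&\ge\sum_l\Big(2(g_l,h_l)-\big(h_l,(\I-K_\omega)h_l\big)\Big)\\
&=\Phi_1+e(\omega)-e(\omega_{\chi_0})\ge\Phi_1 .
\end{align*}

On a yes instance let $\chi_s=(1-s)\chi_0+s\chi_1$, $F=K_{\chi_1}-K_{\chi_0}$, and $Q_s=\I-K_{\chi_s}=Q_0-sF$. Then $Q_s\ge1/2$, $\|F\|\le1/2$, and
\[
Q_0Q_s^{-1}Q_0=Q_0+sF+s^2FQ_s^{-1}F.
\]
Lemma \ref{lem:encode}(b) gives $\sum_l(h_l,Fh_l)\le-2/d^2$. With $s=1/(d^2N)$ we obtain
\[
\Phi\le\Phi_1-\frac{2s}{d^2}+\frac{s^2N}2\le\Phi_1-\frac1{d^4N}=:\Phi_0 .
\]
On every instance $\Phi_1-\Phi_0\le N/4\le\Phi_0$. Apply Lemma \ref{lem:transfer} with $\eps=(\Phi_1-\Phi_0)/(2\Phi_0)$. The resulting additive gap is a positive rational number with polynomially many bits.\qed

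\subsection{Proof of parts (c) and (d) of Theorem \ref{thm:hard}}
We start from the standard reduction of 3-SAT to 1-in-3-SAT. A clause $x_1\vee x_2\vee x_3$ holds if and only if four new variables $y_i$ can be chosen so that each of the triples $(\neg x_1,y_1,y_2)$, $(y_2,x_2,y_3)$, $(y_3,y_4,\neg x_3)$ has exactly one true member. With truth values $\pm1$, this says that the sum of each triple plus $1$ is zero. Replace the constant $1$ by one more sign variable. It follows that it is NP-hard to decide whether a system
\begin{equation}\label{system}
\sum_{i=1}^uc_{li}z_i=0\quad(1\le l\le p),\qquad c_{li}\in\mathbb Z,\quad\sum_i|c_{li}|\le4,
\end{equation}
has a solution $z\in\{\pm1\}^u$. The reduction has linear size. By the sparsification lemma \cite{IPZ01}, ETH therefore excludes running time $2^{o(u+p)}$. If $z$ is a solution, so is $-z$.

(c) Let $\C^n=\C^u\otimes\C^2$. As the family $(h_l)$ take the $r=3u+p$ matrices
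\[
|i\rangle\langle i|\otimes X,\qquad|i\rangle\langle i|\otimes Y,\qquad|i\rangle\langle i|\otimes\I-\I/u,\qquad\sum_ic_{li}|i\rangle\langle i|\otimes Z .
\]
Here $n,r,N$ are polynomially bounded and do not depend on $d$. Let $\Phi=\Phi(h_1,\ldots,h_r)$.

Suppose that $z$ solves \eqref{system}, and let $|\pm1\rangle$ be the eigenvectors of $Z$. Let $\mu$ be the law of $u^{-1/2}\sum_ie^{\bi\theta_i}|i\rangle\otimes|sz_i\rangle$, with independent uniform phases and one uniform sign $s$. Then $\mu\in\cB_\infty(\I/n)$, and $\langle h_l\rangle_\phi=0$ on its support. The corresponding $\omega\in\cB_d(\I/n)$ has
\[
(h,K_\omega h)=\frac1d|h|^2+\frac{d-1}d\int\langle h\rangle_\phi^2\,d\mu .
\]
So $K_\omega h_l=h_l/d$, and $\Phi\le\Phi_0:=\frac d{d-1}N$.

Conversely, suppose that a unit vector $\phi$ has $|\langle h_l\rangle_\phi|\le1/(14u)$ for all $l$. Let $x_i,y_i,w_i,t_i$ be $u$ times the expectations of $|i\rangle\langle i|\otimes A$ for $A=X,Y,Z,\I$. The $i$-th block of $\phi\phi^\dagger$ has rank at most one, so $x_i^2+y_i^2+w_i^2=t_i^2$. Since $|x_i|,|y_i|,|t_i-1|\le1/14$, there are signs $z_i$ with $|w_i-z_i|\le3/14$. The integers $\sum_ic_{li}z_i$ then have modulus at most $13/14$, so $z$ solves \eqref{system}.

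Hence, if there is no solution, Lemma \ref{lem:argmax} gives $e(\omega)\ge(14u)^{-2}$ for all $\omega$. By \eqref{linear}, $\Phi\ge N+(14u)^{-2}$. Put $\eps=\min\big(1,1/(5N(14u)^2)\big)$. Choose a polynomially bounded $d\ge2r$ with $d^{-\gamma}\le\eps$ and $1/(d-1)\le\eps$. Then
\[
(1+2\eps)\Phi_0\le(1+5\eps)N\le N+(14u)^{-2},
\]
and Lemma \ref{lem:transfer} applies.

(d) Apply Lemma \ref{lem:encode} to $H=\sum_l\big(\sum_ic_{li}Z^{(i)}\big)^2$, with $m=2$, $L_0=0$ and $d=2(p+u)$. All the $h_l$ are diagonal. If $z$ is a solution, the uniform mixture of the basis states $z$ and $-z$ is balanced and has energy $0$. Then $\Phi=N$ by \eqref{linear}. If there is no solution, then $H\ge1$ and $\Phi\ge N+d^{-2}$. Lemma \ref{lem:transfer} with $\Phi_0=N$ gives diagonal marginals and an inverse polynomial additive gap. Finally $n=2d$, so $D\le2^{3d}=2^{6(p+u)}$. An algorithm as in (d) would decide \eqref{system} in time $2^{o(u+p)}$.\qed

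\begin{thebibliography}{WMN10}

\bibitem[AR03]{AR03} D. Aharonov and O. Regev, A lattice problem in quantum NP, \emph{Proc. 44th FOCS} (2003), 210--219; arXiv:quant-ph/0307220.

\bibitem[AB21]{AB21} J. M. Altschuler and E. Boix-Adser\`a, Hardness results for multimarginal optimal transport problems, \emph{Discrete Optim.} \textbf{42} (2021), 100669.

\bibitem[Bar96]{Bar96} A. I. Barvinok, Two algorithmic results for the traveling salesman problem, \emph{Math. Oper. Res.} \textbf{21} (1996), 65--84.

\bibitem[Ber84]{Ber84} S. J. Berkowitz, On computing the determinant in small parallel time using a small number of processors, \emph{Inform. Process. Lett.} \textbf{18} (1984), 147--150.

\bibitem[BG22]{BG22} A. Broadbent and A. B. Grilo, QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge, \emph{SIAM J. Comput.} \textbf{51} (2022), 1400--1450.

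\bibitem[CEFZ]{CEFZ} S. Cole, M. Eckstein, S. Friedland and K. \.Zyczkowski, On quantum optimal transport, \emph{Math. Phys. Anal. Geom.} \textbf{26} (2023), 14; arXiv:2105.06922. Numbering refers to the version of July 2022.

\bibitem[DR09]{DR09} N. Datta and R. Renner, Smooth entropies and the quantum information spectrum, \emph{IEEE Trans. Inform. Theory} \textbf{55} (2009), 2807--2815.

\bibitem[FL18]{FL18} B. Fefferman and C. Y.-Y. Lin, A complete characterization of unitary quantum space, \emph{Proc. 9th ITCS} (2018), article 4.

\bibitem[GJY26]{GJY26} M. Gao, Z. Ji and T. Yu, No-go theorems for quantum transport metrics from fixed cost operators, arXiv:2607.28358.

\bibitem[GJL+26]{GJL26} W. Gay, F. Granha Jeronimo, L. Liu, I. Leigh, P. Wu and H. Xu, PureSuperQMA(exp) = BellPureSymQMA(poly) = QMA via dimension-free bosonic argmax, arXiv:2609.11854.

\bibitem[GS18]{GS18} D. Grier and L. Schaeffer, New hardness results for the permanent using linear optics, \emph{Proc. 33rd CCC} (2018), article 19.

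\bibitem[GLS]{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem[IPZ01]{IPZ01} R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, \emph{J. Comput. System Sci.} \textbf{63} (2001), 512--530.

\bibitem[JWX26]{JWX26} F. Granha Jeronimo, P. Wu and H. Xu, Optimal quantum de Finetti theorems via argmax rounding, arXiv:2608.02590.

\bibitem[KKR06]{KKR06} J. Kempe, A. Kitaev and O. Regev, The complexity of the local Hamiltonian problem, \emph{SIAM J. Comput.} \textbf{35} (2006), 1070--1097.

\bibitem[Liu06]{Liu06} Y.-K. Liu, Consistency of local density matrices is QMA-complete, \emph{Proc. APPROX--RANDOM} (2006), 438--449.

\bibitem[Mil26]{Mil26} T. Miller, Comment on `Quantum Monge--Kantorovich problem and transport distance between density matrices', arXiv:2607.07764.

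\bibitem[MH22]{MH22} A. M\"uller-Hermes, On the monotonicity of a quantum optimal transport cost, arXiv:2211.11713.

\bibitem[RLD25]{RLD25} B. Regula, L. Lami and N. Datta, Tight relations and equivalences between smooth relative entropies, arXiv:2501.12447.

\bibitem[SV13]{SV13} S. Sachdeva and N. K. Vishnoi, Matrix inversion is as easy as exponentiation, arXiv:1305.0526.

\bibitem[WMN10]{WMN10} T.-C. Wei, M. Mosca and A. Nayak, Interacting boson problems can be QMA hard, \emph{Phys. Rev. Lett.} \textbf{104} (2010), 040501.

\end{thebibliography}
\end{document}
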